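\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Meeting Every Marginal in Multidimensional Apportionment\\ with Positive Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When seats are apportioned across three or more dimensions at once, such as districts, lists, and genders, a proportional apportionment need not exist. The known guarantees restore existence by violating the prescribed totals. We show that, when votes are positive, no total has to be violated. In any number $d$ of dimensions, there is an apportionment that meets all marginals exactly and gives each tuple at least its fair share rounded down and at most one seat more than its fair share rounded up. This additional seat cannot be avoided for any $d\geq 3$, but it is rarely needed. For positive votes, a possibly different exact apportionment keeps every tuple within one seat of its fair share, up to an excess whose sum over the \emph{whole table} is $O(d^2\log d)$, regardless of the house size and of the numbers of districts, lists, and groups. For $d=3$, the error in every tuple can be kept to $4/3$, and to one seat when the third dimension consists of two genders. All these guarantees, except the bound on the total excess, remain valid when lists run in only some districts, provided that the fair share exists and that a list receives votes for every demographic type wherever it runs. The proofs are constructive and also yield exact variants of multiproportional divisor methods with thresholds and plurality constraints.
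\end{abstract}

\section{Introduction}

An electoral law that pursues proportionality in several dimensions makes two kinds of promises. The first concerns totals: each district elects a fixed number of representatives, each list obtains the seats that correspond to its national vote, and each demographic group obtains a prescribed part of the house. The second concerns the distribution behind these totals: the seats of the women of a given list in a given district, for example, should reflect the votes they received. If seats were divisible, both promises could be kept by scaling the tensor of votes until it has the required totals, or \emph{marginals}. The result is called the \emph{fair share}. It was studied axiomatically by \citet{BD89} in two dimensions and by \citet{CCDV24} in general. The latter also use the distance to it as a criterion for comparing electoral systems.

In two dimensions, the indivisibility of seats causes little harm. Every entry of the fair share can be rounded up or down while all marginals are preserved, and biproportional divisor methods meet the marginals as well. From three dimensions on, both statements fail. \citet{CCV22} showed that proportional apportionments exist if the marginals of dimension $i$ may be missed by $\alpha_i$ seats, where $\sum_{i=1}^d 1/(\alpha_i+2)\leq 1$. Building on this, \citet{CCDV24} designed electoral systems for districts, lists, and genders, motivated by the 2021 election of the Chilean Constitutional Convention. In the worst case, their guarantee allows the size of each district to change by one seat and gender parity to be missed by four seats.

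The marginals, however, are the part of the outcome that is written into the law. We therefore keep them fixed and ask how close to the fair share an apportionment can remain. Moving the surplus seats of an approximate apportionment, one dimension at a time, only bounds the change in a tuple by $\sum_i\alpha_i$. Under the condition above, this sum is at least $d(d-2)$. We show that for positive votes the true answer does not grow with $d$, and is almost the same as in two dimensions.

\paragraph{Our contribution.}
We call an apportionment \emph{exact} if it meets all marginals. We say that an election has \emph{full slates} if, whenever a list receives votes in a district, it receives votes there for every combination of the remaining attributes. Lists may run in arbitrary sets of districts, and every election with positive votes has full slates. Some assumption of this kind is needed, since otherwise an exact apportionment may have to give seats to tuples without votes. Let $f$ be the fair share, which always exists for positive votes and is assumed to exist otherwise.

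Our first result holds in every dimension. With full slates, there is an exact apportionment $x$ such that
\[
\fl{f_e}\leq x_e\leq \ce{f_e}+1\qquad\text{for every tuple } e
\]
(Theorem~\ref{thm:one}). Thus every tuple receives its lower quota, and none exceeds its upper quota by more than one seat. The additional seat is necessary. For every $d\geq3$, there is an election with positive votes in which all fair shares are smaller than one and every exact apportionment gives some tuple at least two seats (Theorem~\ref{thm:lower}).

Our second result shows that, for positive votes, such obstructions do not accumulate. There is an exact apportionment that respects all lower quotas and satisfies
\[
\sum_e \max\{|x_e-f_e|-1,\,0\}\leq 2d^2(\ce{\log_2 d}+4)
\]
(Theorem~\ref{thm:total}). The sum ranges over the entire table, while the bound depends only on its number of dimensions. Moreover, this apportionment gives $\fl{f_e}$ or $\fl{f_e}+1$ seats to all but $O(d^2\log n)$ tuples, where $n$ is the size of the largest dimension. We do not claim that a single apportionment attains the guarantees of both results.

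For three dimensions and full slates, we obtain $|x_e-f_e|\leq 4/3$ for every tuple, and $|x_e-f_e|\leq 1$ when the third dimension consists of two genders (Theorem~\ref{thm:three}). In this class of elections, the constant $4/3$ cannot be replaced by one smaller than $5/4$, and the sum displayed above can be arbitrarily large (Theorem~\ref{thm:lower}).

The upper bounds apply to any fractional allocation with integer marginals, not only to the fair share, and they come with polynomial-time algorithms. In particular, under full slates and fractional feasibility, the divisor methods of \citet{CCDV24} can be made exact by adding at most one seat per tuple to a tensor that satisfies their proportionality condition (Corollary~\ref{cor:divisor}).

\paragraph{Further related work.}
The rounding of matrices with prescribed row and column sums is classical \citep{Bar75,CE82}; see \citet{DFKO06} for refinements. \citet{CCE85} showed that controlled rounding can fail for three-way tables. \citet{MV21} study apportionment with parity constraints. \citet{LS18} study committees with targets on several attributes, measuring proportionality on each attribute rather than on their combinations.

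The guarantees we know for three or more dimensions relax the marginals. That of \citet{CCV22} follows the approach of \citet{BF81}, and \citet{CMV25} strengthen it by also controlling the house size. The recent $O(\sqrt d)$ bound for the Beck--Fiala problem by \citet{GFL26} reduces the deviations for large $d$, but does not remove them. Likewise, rounding theorems for matchings with side constraints \citep{GRSZ14,HST26} lose edges or violate the side constraints.

Tensors with entries in $\{0,1\}$ are $d$-partite hypergraphs, and their marginals are degree sequences. \citet{Liu13} showed that the convex hull of these sequences can contain integer points that are not degree sequences, and \citet{DLMO18} proved that recognizing the degree sequences of $3$-uniform hypergraphs is NP-complete. Our first lower bound builds on the idea, used in both works, of examining a face of this convex hull. It places the obstruction in the interior, where no fair share is an integer. The proof of Theorem~\ref{thm:total} uses the theorem of \citet{Gale57} and \citet{Ryser57}, together with the grouping and discarding technique of \citet{KK82}. Lemma~\ref{lem:chains} is a version of the logarithmic bound on the discrepancy of permutations \citep{Boh90} in which the error depends on the position. The new ingredient in that proof is a way of paying for the discarded seats in advance at a bounded total cost.

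\section{Preliminaries}\label{sec:prelims}

We write $\NN$ for the nonnegative integers and $(a)_+=\max\{a,0\}$. Let $d\geq 3$, let $N_1,\ldots,N_d$ be nonempty finite sets, regarded as disjoint, and let $E=\prod_{i=1}^d N_i$ be the set of \emph{tuples}. We think of $N_1$ as the districts, of $N_2$ as the lists, and of the other sets as demographic attributes. For $z\in\RR^E$ and $S\subseteq E$, we write $z(S)=\sum_{e\in S}z_e$. The \emph{marginal} of $z$ at $v\in N_i$ is
\[
z[v]=\sum_{e\in E:\,e_i=v}z_e .
\]
A \emph{rounding} of a vector $z$ is a vector $y$ with $y_e\in\{\fl{z_e},\ce{z_e}\}$ for every $e$. Floors, ceilings, and inequalities between tensors are understood entrywise.

An \emph{election} consists of votes $\calV\in\NN^E$, a house size $H$, and values $m_v\in\NN$ with $\sum_{v\in N_i}m_v=H$ for every $i$. A \emph{target} is a nonnegative tensor $f$ with $f[v]=m_v$ for every $v$, and an \emph{exact apportionment} is an integral target. The \emph{fair share} is the target of the form
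\[
f_e=\calV_e\prod_{i=1}^d\lambda_{e_i},
\]
where the multipliers $\lambda_v$ are positive and elements with $m_v=0$ have been removed. It is unique if it exists, and it exists when all votes are positive; see \citet{CCDV24}. The \emph{total excess} of $x$ with respect to a target $f$ is
\[
\exc(x,f)=\sum_{e\in E}\big(|x_e-f_e|-1\big)_+ .
\]

For $P\subseteq N_1\times N_2$, let $E_P=P\times N_3\times\cdots\times N_d$. A tensor is \emph{on $E_P$} if it vanishes outside this set. An election has \emph{full slates} if the set of tuples with positive votes is $E_P$ for some $P$. To see why the zeros must be restricted, let $N_1$, $N_2$, and $N_3$ be copies of $\{0,1\}$, let all marginals be one, and give one vote to each tuple with an even sum and no vote to the others. The fair share assigns $1/2$ to each even tuple. An exact apportionment consists of two complementary tuples, one of which has no votes.

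We use two standard consequences of the integrality of network flows and the max-flow min-cut theorem; see, e.g., \citet{Sch03}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:round} A nonnegative vector on the edges of a bipartite multigraph that has an integer sum at every vertex is a convex combination of roundings of itself with the same sums.
\item\label{f:flow} Let $a\in\NN^A$ and $b\in\NN^B$ have the same total, and let $c\in\NN^{A\times B}$. There is an integer matrix $0\leq z\leq c$ with row sums $a$ and column sums $b$ if and only if
\[
\sum_{p\in A}\min\Big\{a_p,\sum_{v\in W}c_{pv}\Big\}\geq\sum_{v\in W}b_v\qquad\text{for every }W\subseteq B.
\]
\end{enumerate}
The convex combination and the matrix can be computed in polynomial time. Throughout, running times refer to a rational target given as an explicit table. The existence statements hold for real targets.

\section{Theoretical Results}\label{sec:theory}

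We bound the error in each tuple in Section~\ref{subsec:one} and the total excess in Section~\ref{subsec:total}. Section~\ref{subsec:three} gives sharper bounds for three dimensions, and Section~\ref{subsec:lower} contains the lower bounds.

\subsection{One Additional Seat per Tuple in Every Dimension}\label{subsec:one}

\begin{theorem}\label{thm:one}
Let $P\subseteq N_1\times N_2$ and let $f$ be a target on $E_P$. There are a rounding $y$ of $f$ and a tensor $z\in\{0,1\}^E$ on $E_P$, with $z(E)\leq\sum_{i=1}^d(|N_i|-1)$, such that $x=y+z$ is an exact apportionment. In particular, $\fl f\leq x\leq\ce f+1$. Both tensors can be found in polynomial time.
\end{theorem}

We will round down an extreme point and arrange the remaining seats on pairwise different tuples. Each attribute value can force one more fractional entry at the extreme point, but it also allows us to separate one more seat from the others. The following lemma makes the second statement precise.

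\begin{lemma}\label{lem:spread}
Let $a\in\NN^A$ and $b\in\NN^B$ have positive entries and the same total $t\geq1$. There is a nonnegative integer matrix with row sums $a$, column sums $b$, and at least $\min\{t,|A|+|B|-1\}$ positive entries.
\end{lemma}

\begin{proof}
Start with any nonnegative integer matrix with these sums. Its positive entries form a bipartite graph on $A\cup B$ without isolated vertices. We are done if the graph is connected or if all entries are at most one. Otherwise, take an entry $(p,v)$ of value at least two and a positive entry $(p',v')$ in another component. Decrease both by one, and increase the entries $(p,v')$ and $(p',v)$ from zero to one. The sums are preserved and the number of positive entries grows, so this can happen at most $t$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $f'$ be an extreme point of the polytope of targets between $\fl f$ and $\ce f$. Then $y=\fl{f'}$ is a rounding of $f$, and $g=f'-y$ has integer marginals. Let $F\subseteq E_P$ be the support of $g$ and let $t=g(E)$. If $F$ is empty, we take $z=0$. Otherwise, let $k_i$ be the number of elements $v\in N_i$ with $g[v]>0$, and let $q=\sum_{i=3}^d(k_i-1)$.

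Since $f'$ is extreme, no nonzero tensor supported on $F$ has all its marginals equal to zero. This has two consequences. First, the marginals of tensors supported on $F$ lie in a space of dimension $1+\sum_{i=1}^d(k_i-1)$, so
\[
t<|F|\leq 1+\sum_{i=1}^d(k_i-1).
\]
Second, let $\pi(F)\subseteq P$ be the projection of $F$ onto its first two coordinates. The tensors supported on $F$ that sum to zero over each pair of $\pi(F)$ form a space of dimension $|F|-|\pi(F)|$. Their marginals vanish on $N_1\cup N_2$ and sum to zero on each other $N_i$, so they lie in a space of dimension $q$. Hence $|F|-|\pi(F)|\leq q$.

Now regard $F$ as the edge set of a bipartite multigraph on $N_1\cup N_2$. By \ref{f:round}, there is a set $F'\subseteq F$ that contains exactly $g[v]$ tuples incident to each $v\in N_1\cup N_2$. In particular, $|F'|=t$. Removing a tuple from a set reduces the size of its projection by at most one, so $|F'|-|\pi(F')|\leq q$. Projecting $F'$ thus gives a multiset of $t$ pairs from $P$, at least $t-q$ of them distinct, with the marginals of $g$ in the first two dimensions.

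We extend these $t$ pairs by one coordinate at a time. For $i=3,\ldots,d$, apply Lemma~\ref{lem:spread} with one row for each distinct partial tuple, whose sum is its multiplicity, and one column of sum $g[v]$ for each $v\in N_i$ with $g[v]>0$. The entry $(p,v)$ determines how many copies of $p$ receive $v$ as their $i$th coordinate. The number of distinct partial tuples either becomes $t$ or grows by at least $k_i-1$. By the definition of $q$, the $t$ tuples are distinct at the end. Their indicator tensor $z$ is on $E_P$ and has the marginals of $g$, so $y+z$ is exact. Since $t<|E|$, all steps take polynomial time.
\end{proof}

\subsection{A Total Excess Independent of the Size of the Election}\label{subsec:total}

We now allow every tuple to receive seats, as is appropriate when all votes are positive.

\begin{theorem}\label{thm:total}
Let $f$ be a target and let $n=\max_i|N_i|$. There is an exact apportionment $x\in\NN^E$, which may use any tuple of $E$, such that $x\geq\fl f$,
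\[
\exc(x,f)\leq 2d^2(\ce{\log_2d}+4),\qquad\text{and}\qquad
\sum_{e\in E}\big(x_e-\fl{f_e}-1\big)_+\leq 2d^2(1+\log_2n).
\]
It can be found in polynomial time.
\end{theorem}

We need two lemmas. The first is a consequence of the Gale--Ryser theorem. It states that the marginals of a binary tensor can always be made more even.

\begin{lemma}\label{lem:balance}
Let $y\in\{0,1\}^E$, and let the values $\rho_v\in\NN$ satisfy, for every $i$,
\[
\sum_{v\in N_i}\rho_v=y(E)\qquad\text{and}\qquad
\sum_{v\in N_i}(\rho_v-s)_+\leq\sum_{v\in N_i}(y[v]-s)_+\quad\text{for every }s\in\NN.
\]
Then some tensor in $\{0,1\}^E$ has marginals $\rho$.
\end{lemma}

\begin{proof}
Fix $i$ and regard $y$ as a matrix with rows $N_i$ and columns $\prod_{j\neq i}N_j$. The condition in \ref{f:flow} holds for its row sums $a$ and column sums $b$ with unit capacities. The left-hand side of that condition equals $y(E)-\sum_{v\in N_i}(a_v-|W|)_+$, so it does not decrease when $a$ is replaced by $\rho$. We may therefore change the row sums to $\rho$ while keeping the column sums, and with them the marginals in all other dimensions. Doing so for each $i$ proves the lemma.
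\end{proof}

The second lemma rounds a tensor with respect to $d$ chains of sets, with smaller errors at the beginning of each chain. For $k\geq1$, define
\[
\sigma(k)=2d\,(1+\fl{\log_2k}).
\]

\begin{lemma}\label{lem:chains}
Let $z\in[0,1]^E$ with $z(E)\in\NN$. For each $i\in\{1,\ldots,d\}$, let $C_{i,1}\subseteq C_{i,2}\subseteq\cdots$ be a finite chain of subsets of $E$. There is $y\in\{0,1\}^E$ with $y(E)=z(E)$ and $|y(C_{i,k})-z(C_{i,k})|\leq\sigma(k)$ for every $i$ and $k$.
\end{lemma}

\begin{proof}
We modify $z$ in rounds $h=\ce{\log_2|E|},\ldots,1,0$, never changing an integral entry. We maintain that at most $4d\cdot2^h$ entries are fractional at the start of round $h$.

In round $h$, for each $i$, order the fractional entries so that those in any $C_{i,k}$ form an initial segment. Cut this order into at most $2^h$ consecutive groups of at most $4d$ entries. Consider the polytope of values in $[0,1]$ for the fractional entries that preserve the sum of every group and the sum over every $C_{i,k}$ with $k<2^h$. Move to an extreme point of this polytope. There are at most $2d\cdot2^h$ equations, so at most $4d\cdot2^{h-1}$ entries remain fractional. The group equations preserve the total. In round $0$, the only equation fixes the sum of the fractional entries to an integer, so the extreme point is integral.

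The sum over $C_{i,k}$ can change only in the $1+\fl{\log_2k}$ rounds with $2^h\leq k$. In such a round, $C_{i,k}$ splits at most one group of the $i$th order. The sums of the two parts of this group change by opposite amounts, and one part has at most $2d$ entries. The change is thus at most $2d$.
\end{proof}

The plan is as follows. We round the fractional part of $f$ with Lemma~\ref{lem:chains}, and then discard some seats of the elements with the smallest marginals so that Lemma~\ref{lem:balance} applies. The discarded seats must be replaced by seats of elements with larger marginals, which we add beforehand. For the $k$th set of a chain, we need only $O(d\log k)$ such seats and have about $k$ elements on which to place them. Among $b$ candidate tuples, either there is room for one more unit without any entry exceeding one, or some entry is within $1/b$ of one. In the latter case, an additional seat on that tuple contributes less than $1/b$ to the total excess. These contributions form a geometric series.

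\begin{proof}[Proof of Theorem~\ref{thm:total}]
Let $g=f-\fl f$, $r_v=g[v]\in\NN$, and $M=g(E)$. We may assume $M>0$. We remove the elements with $r_v=0$, whose tuples simply receive $f_e$ seats. Order each $N_i$ by nonincreasing $r_v$, and let $h_0=\ce{\log_2(4d)}$.

\medskip\noindent{\bf Adding seats in advance.}
We maintain a tensor $z\in[0,1]^E$, initially $g$, and a tensor $X\in\NN^E$ of \emph{reserved} seats, initially zero. We write $\rho_v=r_v-X[v]$. For each dimension $i$ and each level $h=0,1,\ldots,\fl{\log_2n}$, in increasing order of $h$, we perform $2d$ steps of the following form.
\begin{enumerate}[label=(\alph*)]
\item If $X(E)=M$, stop the whole process. Otherwise, for every $j\in\{1,\ldots,d\}$, choose an element $o_j\in N_j$ with the largest current value of $\rho$. An element chosen in this way is called a \emph{leader} from then on. Let $o=(o_1,\ldots,o_d)$.
\item If $h<h_0$, increase $X_o$ by one.
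\item If $h\geq h_0$, call an element of $N_i$ \emph{eligible} if it is not a leader and belongs to no earlier block. If fewer than $2^{h-h_0}$ elements are eligible, skip the step. Otherwise, the first $2^{h-h_0}$ eligible elements form the \emph{block} of this step. Let $F$ consist of the tuples obtained from $o$ by replacing $o_i$ with an element of the block. If $\sum_{e\in F}(1-g_e)\geq1$, increase $z$ on $F$ by a total of one unit, keeping its entries at most one. Otherwise, choose $e\in F$ with $1-g_e<2^{h_0-h}$ and increase $X_e$ by one.
\end{enumerate}
Every coordinate of a tuple considered in an earlier step is a leader or belongs to an earlier block. The tuples of $F$ have therefore not been considered before, and the increase of $z$ is possible. The values $\rho_v$ stay nonnegative: the elements $o_j$ have positive values because $X(E)<M$, and the elements of a new block have $\rho_v=r_v>0$.

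Charge $1$ to each seat reserved in (b) and $1-g_e$ to each seat reserved at $e$ in (c). Each tuple receives at most one seat of the second kind, so its charges add up to at least $(X_e-g_e)_+$. There are at most $2d^2$ steps per level. Therefore,
\begin{equation}\label{eq:charges}
\sum_{e\in E}(X_e-g_e)_+\leq2d^2\Big(h_0+\sum_{h\geq h_0}2^{h_0-h}\Big)=2d^2(\ce{\log_2d}+4),
\qquad X(E)\leq2d^2(1+\log_2n).
\end{equation}

From now on, $z$, $X$, and $\rho$ denote the final values. It suffices to find $y^*\in\{0,1\}^E$ with marginals $\rho$. Indeed, $x=\fl f+X+y^*$ is then exact and satisfies $x_e>f_e-1$, $x_e-f_e-1\leq X_e-g_e$, and $x_e-\fl{f_e}-1\leq X_e$. The theorem thus follows from \eqref{eq:charges}.

If $X(E)=M$, we take $y^*=0$. Otherwise, the process did not stop early. Let $J_i$ be the number of steps for dimension $i$ that were not skipped. Each of them added one unit to $z+X$, so
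\begin{equation}\label{eq:mass}
z(E)=M-X(E)+\sum_{i=1}^dJ_i .
\end{equation}

\medskip\noindent{\bf The location of the added units.}
Fix $i$. Call $s\in\NN$ \emph{active} if $s<\max_{v\in N_i}\rho_v$, and let $L_i(s)=\{v\in N_i:r_v>s\}$, which is an initial segment of $N_i$. Let $L_{i,1}\subsetneq L_{i,2}\subsetneq\cdots$ be the distinct sets $L_i(s)$ with $s$ active. There are at most $n$ of them.

The values of $\rho$ only decrease during the process. Hence each leader in $N_i$ had, when it was chosen, a value larger than every active $s$. All these leaders thus belong to $L_{i,1}$, and $L_{i,k}$ contains at least $k-1$ elements that never become leaders.

We claim that the $\sigma(k)$ steps for dimension $i$ with $2^h\leq k$ were not skipped, and that they added their units on tuples with $e_i\in L_{i,k}$. For $h<h_0$, this holds because $o_i$ is a leader. For $h\geq h_0$, the blocks of levels $h_0,\ldots,h$ require a total of
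\[
2d\,(2^{h-h_0+1}-1)\leq2^h-2d\leq k-1
\]
elements. At each of these steps, the initial segment $L_{i,k}$ therefore contains enough eligible elements, and so it contains the block. This proves the claim.

Let $T_{i,k}=\{e\in E:e_i\notin L_{i,k}\}$. The steps for the other dimensions use a leader as their $i$th coordinate, so they add nothing to $T_{i,k}$. By the claim, $z(T_{i,k})+X(T_{i,k})\leq g(T_{i,k})+J_i-\sigma(k)$. Equivalently,
\begin{equation}\label{eq:tails}
z(T_{i,k})+\sigma(k)\leq J_i+\sum_{v\in N_i\setminus L_{i,k}}\rho_v .
\end{equation}

\medskip\noindent{\bf Rounding and discarding.}
Apply Lemma~\ref{lem:chains} to $z$ and the sets $C_{i,k}=E\setminus T_{i,k}$. Since the total is preserved, the resulting binary tensor has at most $z(T_{i,k})+\sigma(k)$ ones in $T_{i,k}$. For $i=1,\ldots,d$ in turn, delete the $J_i$ remaining ones whose $i$th coordinates come last in the order of $N_i$. This is possible by \eqref{eq:mass}, and it leaves a binary tensor $y$ with $y(E)=M-X(E)$. For every $i$, this total equals $\sum_{v\in N_i}\rho_v$.

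The deletions for dimension $i$ either remove $J_i$ ones from $T_{i,k}$ or leave none there. In both cases, \eqref{eq:tails} and $\rho\geq0$ give $y(T_{i,k})\leq\sum_{v\in N_i\setminus L_{i,k}}\rho_v$. Passing to complements, we obtain
\begin{equation}\label{eq:heads}
\sum_{v\in L_i(s)}\rho_v\leq\sum_{v\in L_i(s)}y[v]\qquad\text{for every $i$ and every $s$ active for $i$.}
\end{equation}

\medskip\noindent{\bf Restoring the marginals.}
Fix $i$ and an active $s$. Elements outside $L_i(s)$ have $\rho_v\leq r_v\leq s$. Elements $v\in L_i(s)$ have $\rho_v\geq s$, because their value was at least $s+1$ whenever it was decreased. Indeed, at that moment either it was the largest value in $N_i$, or $v$ belonged to a new block and its value was $r_v$. By \eqref{eq:heads},
\[
\sum_{v\in N_i}(\rho_v-s)_+=\sum_{v\in L_i(s)}(\rho_v-s)\leq\sum_{v\in L_i(s)}(y[v]-s)\leq\sum_{v\in N_i}(y[v]-s)_+ .
\]
If $s$ is not active, the leftmost sum is zero. Lemma~\ref{lem:balance} now provides $y^*$. The construction consists of $O(d^2\log n)$ steps, $O(\log|E|)$ linear programs, and $d$ flow computations.
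\end{proof}

\subsection{Three Dimensions}\label{subsec:three}

For $d=3$, we can first choose the seats of each list in each district and then distribute them among the groups. The second stage is a flow problem. We show that its feasibility can be ensured by imposing only two inequalities on the first stage.

\begin{theorem}\label{thm:three}
Let $d=3$, let $P\subseteq N_1\times N_2$, and let $f$ be a target on $E_P$. There is an exact apportionment $x$ on $E_P$ with $\fl f\leq x\leq f+4/3$. If $|N_3|=2$, there is one with $\fl f\leq x\leq\fl f+1$. Both can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $\eta=0$ if $|N_3|=2$, and $\eta=1/3$ otherwise. Let $g=f-\fl f$, regarded as a matrix with rows $P$ and columns $N_3$. For $p\in P$, let $t_p$ be the sum of row $p$ and let $\varphi_p=t_p-\fl{t_p}$. For $s\geq1$, let $P_s=\{p\in P:t_p\geq s\}$. The vector $\varphi$ has an integer sum at every district and every list. By \ref{f:round}, there is a random $\xi\in\{0,1\}^P$ that always has these sums and has expectation $\varphi$.

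We claim that some outcome satisfies
\begin{equation}\label{eq:markov}
(1-s\eta)_+\,\xi(P_s)\leq\varphi(P_s)\qquad\text{for every integer }s\geq1 .
\end{equation}
If $|N_3|=2$, then $P_s$ is empty for $s\geq2$, and we take an outcome for which $\xi(P_1)$ is at most its expectation. If $\eta=1/3$, the condition is trivial for $s\geq3$. By Markov's inequality, it fails with probability strictly less than $2/3$ for $s=1$ and strictly less than $1/3$ for $s=2$. This proves the claim. We find such an outcome by inspecting the terms of the convex combination.

Let $a_p=\fl{t_p}+\xi_p$ and $c_{pv}=\fl{g_{pv}+1+\eta}$, so that $c_{pv}\geq1$ and $c_{pv}\geq g_{pv}+\eta$. It suffices to find an integer matrix $0\leq z\leq c$ with row sums $a_p$ and column sums $g[v]$, since $x=\fl f+z$ is then as required.

We verify the condition in \ref{f:flow}. Let $W\subseteq N_3$ have size $s\geq1$, and define
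\[
\Delta_p=\min\Big\{a_p,\sum_{v\in W}c_{pv}\Big\}-\sum_{v\in W}g_{pv}.
\]
If $p\notin P_s$, then $a_p\leq s$. The minimum thus equals $a_p$, and $\Delta_p\geq a_p-t_p=\xi_p-\varphi_p$. If $p\in P_s$, then $a_p\geq s+\xi_p\geq\sum_{v\in W}g_{pv}+\xi_p$. Hence $\Delta_p\geq\min\{\xi_p,s\eta\}=\xi_p-(1-s\eta)_+\,\xi_p$. Using $\xi(P)=\varphi(P)$ and \eqref{eq:markov}, we conclude that
\[
\sum_{p\in P}\Delta_p\geq\varphi(P_s)-(1-s\eta)_+\,\xi(P_s)\geq0.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}\label{subsec:lower}

The first part of the next theorem shows that the additional seat in Theorem~\ref{thm:one} is necessary and that the total excess in Theorem~\ref{thm:total} cannot be made zero. The second part limits any improvement of Theorem~\ref{thm:three} and shows that Theorem~\ref{thm:total} does not extend to all elections with full slates.

\begin{theorem}\label{thm:lower}
The following statements hold.
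\begin{enumerate}[label=(\roman*)]
\item For every $d\geq3$, there is an election with positive votes whose fair share satisfies $0<f_e<1$ for every $e\in E$, and in which every exact apportionment has an entry of at least two.
\item For every $\varepsilon\in(0,1/4)$ and every $K$, there is an election with full slates, $d=3$, $|N_3|=4$, and fair share $f$ with the following property. Every exact apportionment $x$ that gives no seats to tuples without votes satisfies $\max_e(x_e-f_e)>5/4-\varepsilon$ and $\exc(x,f)\geq K$.
\end{enumerate}
\end{theorem}

\begin{proof}
A rational target is the fair share of the election whose votes are a suitable multiple of it. It thus suffices to construct rational targets.

\medskip\noindent{\bf Part (i).}
Let $A=\{0,3,6,12,24,32,48,64,96\}$. Let $N_1$ and $N_2$ be copies of $A$, let $N_3$ be a copy of $A\setminus\{0\}$, and choose $N_4,\ldots,N_d$ arbitrarily. Define $w_e=e_3-e_1-e_2$ and $S=\{e\in E:w_e=0\}$. The inner product $\langle w,z\rangle$ is a linear function of the marginals of $z$. We use two properties of $w$.

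First, $|w_e|\neq1$ for every $e$. Since $3$ is the only odd element of $A$, the value $w_e$ is odd only if exactly one or all three of $e_1,e_2,e_3$ equal $3$. In the latter case, $w_e=-3$. In the former case, $|w_e|=1$ would require two even elements of $A$ whose sum or difference is $2$ or $4$, and there are none.

Second, every function $\gamma(e_3)-\alpha(e_1)-\beta(e_2)+\sum_{i\geq4}\kappa_i(e_i)$ that vanishes on $S$ is a multiple of $w$. Membership in $S$ does not depend on $e_4,\ldots,e_d$, so each $\kappa_i$ is constant. Absorbing constants into $\gamma$, we may assume that every $\kappa_i$ is zero and that $\alpha(0)=\beta(0)=0$. The triples $(a,0,a)$ and $(0,a,a)$ give $\alpha=\beta=\gamma$ on $A\setminus\{0\}$. The triples $(a,a,2a)$ give $\alpha(2a)=2\alpha(a)$ for $a\in\{3,6,12,24,32,48\}$. The triple $(32,64,96)$ then gives $3\alpha(32)=32\alpha(3)$. Hence $\alpha(a)=a\,\alpha(3)/3$ for every $a\in A$, as claimed. By linear duality, every tensor $z$ with $\langle w,z\rangle=0$ has the same marginals as some real tensor supported on $S$.

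Let $y$ be the indicator tensor of $\{e:w_e>0\}$. Since $w$ takes the coprime values $3$ and $32$, there is an integer tensor $u$, possibly with negative entries, such that $\langle w,u\rangle=\langle w,y\rangle-1$. Let $\delta=1/\sum_e|w_e|$. The tensor that equals $1-\delta$ where $w_e>0$, $\delta$ where $w_e<0$, and zero on $S$ has the same inner product with $w$ as $u$. By the second property, we can change its entries on $S$ so that it has the marginals of $u$.

Within the affine space of tensors with the marginals of $u$, those whose entries outside $S$ lie in $(0,1)$ thus form a nonempty open set. No entry is constant on this space, since we can add and subtract alternately on a $2\times2$ subtable. The open set therefore contains a rational tensor $f'$ with no integer entry. Let $f=f'-\fl{f'}$. Its entries lie in $(0,1)$ and its marginals are integers. It differs from $f'$ only on $S$, so $\langle w,f\rangle=\langle w,y\rangle-1$. If $x\in\{0,1\}^E$ had the marginals of $f$, we would obtain
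\[
1=\langle w,y-x\rangle=\sum_{e\in E}|w_e|\,|y_e-x_e| .
\]
This is impossible, because every nonzero term on the right is at least two.

\medskip\noindent{\bf Part (ii).}
Fix a rational $\theta\in(3/4,3/4+\varepsilon)$, and let $n$ be a large multiple of four such that $n\theta$ is an integer. Let $P$ be the edge set of a cycle through $5n$ districts and $5n$ lists, and let $P'$ and $P''$ be its two perfect matchings. Declare $n$ pairs of $P'$ \emph{heavy}, $4n$ pairs of $P''$ \emph{medium}, and all other pairs \emph{light}. The entries of $f$ for the four groups on heavy, medium, and light pairs are, respectively,
\[
\big(\theta,\theta,\tfrac54-\theta,\tfrac54-\theta\big),\qquad
\big(\theta,\tfrac32-\theta,0,0\big),\qquad\text{and}\qquad
\big(\tfrac12,0,0,0\big).
\]
Their sums $t_p$ are $5/2$, $3/2$, and $1/2$, and all marginals $m_v=f[v]$ are integers. The tensor on $E_P$ with entries $t_pm_v/H$, where $H=f(E)$, has the same marginals. Mixing in a small rational fraction of it, we may assume that $0<f_e<3/4+\varepsilon$ for every $e\in E_P$.

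Let $x$ be an exact apportionment on $E_P$. Since $P$ is a cycle, there is a number $\tau$ such that each pair of $P'$ receives $t_p+\tau$ seats and each pair of $P''$ receives $t_p-\tau$ seats. Both matchings contain light pairs, so $\tau=\pm1/2$.

If $\tau=1/2$, the heavy pairs receive $3n$ seats, while groups $3$ and $4$ have only $(5/2-2\theta)n$ seats in total. The $2n$ tuples formed by a heavy pair and group $1$ or $2$ thus receive at least $2n+(2\theta-3/2)n$ seats.

If $\tau=-1/2$, the heavy and medium pairs receive $10n$ seats, while groups $2$, $3$, and $4$ have $(17/2-5\theta)n<19n/4$ seats in total. The $5n$ tuples formed by one of these pairs and group $1$ thus receive more than $5n+n/4$ seats.

In both cases, $\sum_e(x_e-1)_+\geq cn$, where $c=\min\{2\theta-3/2,1/4\}>0$. A tuple with $x_e\geq2$ satisfies $x_e-f_e>5/4-\varepsilon$ and $x_e-f_e-1\geq(1/4-\varepsilon)(x_e-1)$. Hence $\exc(x,f)\geq(1/4-\varepsilon)cn$, which is at least $K$ for large $n$.
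\end{proof}

\section{Description of the Apportionment Methods}\label{sec:methods}

Applying our theorems to the fair share gives quota-type methods. For districts, lists, and two genders with full slates, the resulting method has two stages. After assigning the lower quotas, it rounds the remaining table of districts and lists, preserving its marginals, so that as few pairs as possible receive two further seats. Each such pair then receives one seat of each gender, and the single seats are distributed so as to reach the gender marginals. The proof of Theorem~\ref{thm:three} shows that the second stage always succeeds.

Our results also apply to divisor methods. Let $I\in\NN^E$ be lower bounds that vanish on tuples without votes. Following \citet{CCDV24}, with the Jefferson/D'Hondt rule and no upper bounds other than $H$, we call $y\in\NN^E$ \emph{proportional} if there are positive multipliers $\lambda_v$ and numbers $k_e\in\NN$ such that
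\[
k_e\leq\calV_e\prod_{i=1}^d\lambda_{e_i}\leq k_e+1\qquad\text{and}\qquad y_e=\min\{H,\max\{I_e,k_e\}\}\qquad\text{for every }e\in E.
\]
This condition does not involve the marginals. Suppose that some target is at least $I$ and vanishes on the tuples without votes. \citet[Lemma~2]{CCDV24} show that an optimal solution of a certain linear program is then such a target, and that all its roundings are proportional. Applying Theorem~\ref{thm:one} to this solution gives the following.

\begin{corollary}\label{cor:divisor}
Consider an election in any dimension whose votes are positive exactly on $E_P$, and lower bounds $I$ such that some target on $E_P$ is at least $I$. Then there is an exact apportionment $x=y+z\geq I$ on $E_P$, where $y$ is proportional, $z\in\{0,1\}^E$, and $z(E)\leq\sum_{i=1}^d(|N_i|-1)$.
\end{corollary}

In the methods of \citet{CCDV24}, an electoral threshold is implemented through the list marginals, and the election of the most-voted candidate of each district through the lower bounds. Corollary~\ref{cor:divisor} preserves both.

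\section{Discussion}

For positive votes, proportionality in three or more dimensions does not require changing district sizes, list totals, or demographic quotas. All of them can be met with at most one seat beyond the upper quota in each tuple, whatever the number of dimensions. Alternatively, they can be met with a total excess that depends only on the number of dimensions.

The assumptions matter in practice. We impose no upper bounds on the tuples, so enough candidates must be available. For Theorem~\ref{thm:one}, it suffices to have $\ce{f_e}+1$ candidates of each tuple $e$ with votes. An election with independent candidates, each of whom covers a single demographic type, does not have full slates. We also make no claim about the consistency or monotonicity of the resulting methods.

The results can be read in terms of hypergraphs as well. Consider an integer point in the convex hull of the degree sequences of $d$-partite $d$-uniform hypergraphs with parts of size at most $n$. By \citet{Liu13}, it need not be a degree sequence. By Theorem~\ref{thm:one}, it is the degree sequence of a multihypergraph in which no edge appears more than twice. The proof of Theorem~\ref{thm:total} constructs $X$ and $y^*$ for any $g\in[0,1]^E$ with integer marginals. The point is therefore also the degree sequence of a multihypergraph that becomes simple after deleting $O(d^2\log n)$ edges.

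Three questions remain open. We do not know whether the total excess for positive votes is bounded by a constant that is also independent of $d$. We do not know whether the factor $\log n$ in Theorem~\ref{thm:total} is necessary, although the counterexample of \citet{NNN12} to Beck's three permutations conjecture shows that the logarithm in Lemma~\ref{lem:chains} is. Finally, the optimal error per tuple for three dimensions and full slates lies between $5/4$ and $4/3$, and its exact value is unknown.

\end{document}
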